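# How Much Rougher Does Masking Make Attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked and unmasked self-attention are known to satisfy Lipschitz bounds of the same shape, but this does not tell us what the causal mask does to a given head. We study the *price of masking*: the ratio between the Lipschitz constants of one head, on one ball, with and without the mask. Over all heads, dimensions and radii, we show that the largest price at sequence length $n$ is
$$\exp\Big(\big(\tfrac{9\pi^2}{128}\log n\big)^{1/3}+O(\log\log n)\Big).$$
It exceeds every power of $\log n$ and is smaller than every power of $n$. In the mean-field regime, with scores bounded by $\beta$, masking never makes a head smoother, and the largest price is $\exp\big((\pi^2\beta/(32\sqrt3))^{1/3}+O(\log\beta)\big)$. The effect requires a query-key matrix with large rank and a large skew-symmetric part. The upper bounds rest on a probability kernel that is supported in the past and has an almost real Fourier transform. The matching examples are sinusoidal encodings that follow an attention sink.

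## 1. Introduction

Encoders and Decoders use the same attention formula (Vaswani et al., 2017), except that a Decoder hides from each token the tokens that follow it. Castin, Ablin and Peyré (2024) initiated the study of the Lipschitz constant of this masked map. On a ball, they bound it by a multiple of $\sqrt n$, as in the unmasked case. They also give it a mean-field formulation, with distances measured by conditional optimal transport.

These parallel bounds suggest a direct question. *If we keep the weights and the domain of a head and switch on the mask, by how much can its Lipschitz constant increase?*

Simple examples suggest a constant factor. When all scores vanish, the mask replaces the mean by running means, and Hardy's inequality shows that the price is at most 2. We show that no constant, and no power of $\log n$, is enough in general.

The reason is that a head is rough when many tokens attend to one key. Those tokens are also keys, and they compete with the key they attend to. Under the mask, only earlier tokens compete. A skew-symmetric score can weaken this competition at the cost of raising the scores of later tokens, which the mask then discards. We determine how much can be gained in this way.

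### 1.1 Contributions

- We determine the largest price of masking at length $n$ up to a power of $\log n$ (Theorem 3.1). There is no assumption on the weights, the dimension or the radius.
- We determine the largest mean-field price up to a power of the score bound $\beta$ (Theorem 3.2).
- We bound the price of each individual head. It is polynomial in $\beta$ when the query-key matrix is symmetric or has bounded rank. We also obtain, for every masked head, the exact exponential growth rate of its mean-field Lipschitz constant with the radius (Theorem 3.3).
- These results follow from a dimension-free bound on the number of tokens that can attend to one key under the mask (Theorem 4.3), and from a matching construction (Proposition 4.5).

### 1.2 Related Work

**Lipschitz constants of attention.** Kim et al. (2021) prove that self-attention is not globally Lipschitz. Wasserstein bounds on compact sets are given by Vuckovic et al. (2021) and Geshkovski et al. (2023). The closest work is Castin et al. (2024), whose setting, Jacobian formula and two-cluster inputs we use. Their unmasked mean-field bounds have the form $e^{cR^2}$ up to polynomial factors, with different values of $c$ above and below. Their masked theorems are upper bounds. Later work treats local bounds that depend on the attention distribution (Yudin et al., 2025), a worst-token norm (Emadi, 2026), and sub-Gaussian inputs (Cole et al., 2026). We know of no earlier sharp comparison between the masked and unmasked constants of the same head.

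**Causal masks.** Castin et al. (2025) prove well-posedness of the masked Transformer PDE when the position marginal has an atom at zero. The Hardy-type structure of causal attention matrices appears in the spectral analysis of Li and Yao (2026). Our examples combine three familiar objects: sinusoidal encodings (Vaswani et al., 2017), rotation blocks like those of rotary embeddings (Su et al., 2024), and an initial attention sink (Xiao et al., 2024).

**Classical tools.** The gain from ordering is related to the logarithmic growth of the norm of triangular truncation (Kwapień and Pełczyński, 1970), which is also governed by the Hilbert transform. Our Lemma 4.4 is a form of the Gibbs variational inequality. The covering argument that we use in bounded rank is in the spirit of Stone (1977).

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the closed centered ball of radius $R$ in $\mathbb R^d$, with $B=B_1$. Sequences of vectors carry the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

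## 2. Self-Attention With and Without the Mask

### 2.1 Finite Sequences

A *head* is a pair $(A,V)$ with $A\in\mathbb R^{d\times d}$ and $0\ne V\in\mathbb R^{k\times d}$. In terms of queries and keys, $A=K^\top Q/\sqrt k$, and every $A$ arises when $k=d$.

**Definition 2.1.** A *prefix mask* is a map $b$ from $\{1,\dots,n\}$ to itself with $b(i)\ge i$. For $X=(x_1,\dots,x_n)$, set
$$f^b(X)_i=V\sum_jP_{ij}x_j,\qquad P_{ij}=\frac{e^{\langle Ax_i,x_j\rangle}\mathbf 1_{j\le b(i)}}{\sum_{l\le b(i)}e^{\langle Ax_i,x_l\rangle}}.$$
Unmasked self-attention corresponds to $b\equiv n$, and masked self-attention to $b(i)=i$. Their Lipschitz constants on $B_R^n$ are denoted $L_n$ and $L_n^m$.

### 2.2 The Mean-Field Setting

We follow Castin et al. (2024). Unmasked attention pushes a probability measure $\mu$ on $B_R$ forward by
$$x\mapsto \frac{\int Vy\,e^{\langle Ax,y\rangle}\,d\mu(y)}{\int e^{\langle Ax,y\rangle}\,d\mu(y)}.$$
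Its Lipschitz constant for the Wasserstein distance $W_2$ is denoted $L_\infty$.

Masked attention pushes a probability measure $\bar\mu$ on $[0,1]\times B_R$ forward by $(s,x)\mapsto(s,\Gamma_{\bar\mu}(s,x))$, where
$$\Gamma_{\bar\mu}(s,x)=\frac{\int Vy\,e^{\langle Ax,y\rangle}\mathbf 1_{t\le s}\,d\bar\mu(t,y)}{\int e^{\langle Ax,y\rangle}\mathbf 1_{t\le s}\,d\bar\mu(t,y)}.$$
This is defined $\bar\mu$-almost everywhere. If $\bar\mu,\bar\nu$ have the same position marginal $\theta$ and conditional laws $\mu^s,\nu^s$, set
$$d_p(\bar\mu,\bar\nu)^p=\int W_p(\mu^s,\nu^s)^p\,d\theta(s).$$
The $d_2$-Lipschitz constant over all such pairs is denoted $L_\infty^m$.

The marginal $\theta$ may have atoms, in which case tokens with equal positions see one another. Prefix masks allow us to handle this (see Appendix B).

**Lemma 2.2.** *We have $L_\infty=\sup_nL_n\le L^m_\infty$, and*
$$\sup_nL_n^m\le L_\infty^m\le\sup_{n,b}\mathrm{Lip}\big(f^b_{|B_R^n}\big).$$

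### 2.3 Parameters of a Head

Our bounds involve
$$\beta=R^2\|A\|,\qquad \kappa=\max_{x,y\in B_R}\langle Ax,y-x\rangle,\qquad \alpha=\tfrac12R^2\|A-A^\top\|,$$
and
$$\sigma=\min\Big(\frac{3\kappa}{2},\ \frac{2\beta}{3\sqrt3}\Big).$$
Thus $\kappa$ is the largest margin by which a token can prefer another key to itself. Taking for $x$ a top right singular vector of $A$ of length $R/2$ gives the lower bound in
$$\beta/4\le\kappa\le2\beta.\tag{1}$$
In particular $3\beta/8\le\sigma\le\beta$.

Replacing $(A,R)$ by $(R^2A,1)$ changes none of these parameters and none of the Lipschitz constants. **All proofs therefore take $R=1$.**

## 3. Tight Bounds on the Price of Masking

The results of this section are deduced from Section 4 in Appendix D.

**General bound.** Our main result depends only on the sequence length.

**Theorem 3.1.** *As $n\to\infty$,*
$$\log\sup\frac{L_n^m}{L_n}=\Big(\frac{9\pi^2}{128}\log n\Big)^{1/3}+O(\log\log n),$$
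*where the supremum is over all dimensions, heads and radii. The same formula holds if we impose $V=I_d$ and $d\le C(\log n)^{4/3}$.*

**Mean-field regime.** When the length is unrestricted, the natural parameter is the score bound.

**Theorem 3.2.** *Every head satisfies $L_\infty^m\ge L_\infty$. As $\beta\to\infty$,*
$$\log\sup\frac{L_\infty^m}{L_\infty}=\Big(\frac{\pi^2}{32\sqrt3}\,\beta\Big)^{1/3}+O(\log\beta),$$
*where the supremum is over all dimensions, heads and radii with $R^2\|A\|=\beta$.*

For an individual head, we have more precise information.

**Theorem 3.3.** *Let*
$$G=\min\Big\{\tfrac12(3\pi^2\sigma)^{1/3},\ \sqrt{\pi\alpha},\ \operatorname{rank}(A)\log(1+4\beta)\Big\}.\tag{2}$$
*Then*
$$\frac{c\,e^{\kappa/2}}{1+\beta}\le\frac{L_\infty}{\|V\|}\le\frac{L^m_\infty}{\|V\|}\le C(1+\beta)^3e^{(\kappa+G)/2}.$$
*In particular, for every fixed head,*
$$\lim_{R\to\infty}\frac{\log L_\infty^m}{R^2}=\lim_{R\to\infty}\frac{\log L_\infty}{R^2}=\frac12\max_{|x|\le1}\big(|Ax|-\langle Ax,x\rangle\big).$$

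The mask thus leaves the exponential rate unchanged. For symmetric $A$, the price is at most $C(1+\beta)^4$. A price as large as in Theorem 3.2 requires both $\alpha\ge c\beta^{2/3}$ and $\operatorname{rank}(A)\ge c\beta^{1/3}/\log\beta$.

**Remark 3.4.** Theorem 4.4 of Castin et al. (2024) states the $d_p$-Lipschitz bound $\|V\|(1+3\beta)e^{2\beta}$ for all $p\ge1$. That statement needs a correction, and we do not use it. Take $d=1$, $A=0$, $V=1$, $\theta$ uniform, $\mu^s=\delta_{v(s)}$ and $\nu^s=\delta_0$. The masked map acts as $v\mapsto s^{-1}\int_0^sv$. This operator has norm $p/(p-1)$ on $L^p(0,1)$ for $p>1$ and is unbounded for $p=1$ (Hardy et al., 1952), while the stated bound is 1. Theorem 3.3 provides a replacement for $p=2$.

**Large radius regime.** At fixed length, the effect disappears when the radius is large.

**Proposition 3.5.** *If $n\ge3$ and $\kappa\ge\log n$, then $L_n^m\le C(\log n)^2L_n$.*

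The heads that we construct for Theorem 3.1 lie just below this threshold, at $\kappa=\log n-2(\log n)^{1/3}$.

## 4. Tight Bounds on the Capacity of a Key

### 4.1 From Lipschitz Constants to Capacity

**Definition 4.1.** For $y,x_1,\dots,x_N\in B$, let
$$M=\max_{i\le N}\sum_{j\le i}e^{\langle Ax_i,x_j-y\rangle}.$$
The *causal capacity* $\mathcal N$ of $A$ is the supremum of $N/M$ over all $N$ and all such points.

In the masked sequence $(y,x_1,\dots,x_N)$, each $x_i$ gives weight at least $1/(1+M)$ to $y$. The capacity therefore measures how many tokens one key can attract. Constant sequences give $\mathcal N\ge e^\kappa$, and clearly $\mathcal N\le e^{2\beta}$. It controls the Lipschitz constant as follows (see Appendix C.1).

**Lemma 4.2.** *For every $n$ and every prefix mask $b$,*
$$\mathrm{Lip}\big(f^b_{|B^n}\big)\le C\|V\|(1+\beta)^{3/2}\mathcal N^{1/2},\qquad L_n\le C\|V\|(1+\beta)^{3/2}e^{\kappa/2}.$$

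### 4.2 The Upper Bound

**Theorem 4.3.** *With $G$ as in (2), we have $\mathcal N\le C(1+\beta)^3e^{\kappa+G}$.*

We prove here the bound corresponding to the first term in (2), which is the source of the cube root. The other two terms are treated in Appendix C.2. Since $\mathcal N\le e^{2\beta}$, we may assume $\beta\ge1$.

Given points as in Definition 4.1, set
$$g=\log(N/M)-\kappa,\qquad H(x,x')=\kappa+\langle Ax,x'-y\rangle.$$
The function $H$ is affine in each variable, and $H(x,x)\ge0$ on $B$. Let $x(t)=x_i$ for $t\in((i-1)/N,i/N]$, and extend $x$ with period 1. For a probability density $\phi$ on $(0,\infty)$, write $\phi*x(t)=\int_0^\infty\phi(s)x(t-s)\,ds$.

**Lemma 4.4.** *Let $S>0$ be a random variable with density $\phi$. Assume that $s\phi(s)\le1$, that $\mathbb ES\le1/\beta$, and that $\log S$ is integrable. Then*
$$g+\int_0^1H(x,\phi*x)\,dt\le6-\mathbb E\log S.$$

*Proof.* Let $\Psi(t,s)=g+H(x(t),x(t-s))$. By the definition of $M$, we have $\int_0^te^{\Psi(t,s)}ds\le1$ for $0<t\le1$. Also $\Psi\le4\beta$ everywhere, because $N/M\le e^{2\beta}$.

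We integrate $\phi(s)(\Psi+\log s)$ over $0<t\le1$ and $s>0$. Since
$$\phi(s)(\Psi+\log s)\le\phi(s)\,se^\Psi\le e^\Psi,$$
the region $s<t$ contributes at most 1. Since $\log s\le s$, the region $s\ge t$ contributes at most
$$4\beta\int_0^1\mathbb P(S\ge t)\,dt+\mathbb ES\le5.\qquad\square$$

*Proof of Theorem 4.3, first term.* Set $T=(3\pi^2\sigma)^{1/3}$, so that $2\beta^{1/3}\le T\le C\beta^{1/3}$.

**Step 1: a subsequence.** Write $y=|y|\hat y$ with $|\hat y|=1$. Divide the range of $\langle x_i,\hat y\rangle$ into at most $3\beta$ intervals of length at most $1/\beta$. Divide the range of $\langle Ax_i,y\rangle$ into at most $3\beta$ intervals of length at most 1. Keep the most populated of the resulting classes. This divides $N$ by at most $9\beta^2$ and does not increase $M$.

It is therefore enough to prove
$$g\le T/2+\log\beta+C\tag{3}$$
when $g\ge0$ and any two points $v,v'$ of the convex hull $\mathcal C$ of the $x_i$ satisfy
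$$|\langle v-v',\hat y\rangle|\le1/\beta,\qquad|\langle A(v-v'),y\rangle|\le1.\tag{4}$$
Set $\bar x=\int_0^1x\,dt$, $r=|\bar x|$, and $a=\max(0,\max_{v\in\mathcal C}\langle Av,y\rangle)\le\beta$.

**Step 2: the kernel.** Consider the probability density
$$h(s)=\frac1T\int_\beta^{\beta e^T}e^{-\lambda s}\,d\lambda,\qquad s>0.\tag{5}$$
It is the density of $S_1=E_1e^{-U_1}/\beta$, where $E_1$ is standard exponential and $U_1$ is independent and uniform on $[0,T]$. We have $sh(s)\le1/T$ and $\mathbb ES_1\le1/(T\beta)$.

Take an independent copy $S_2$, and let $S=S_1+S_2$, with density $\phi=h*h$. Then $s\phi=2(sh)*h\le2/T\le1$ and $\mathbb ES\le1/\beta$. Bound $S$ from below by the summand with the smaller $U_j$. As $\mathbb E\min(U_1,U_2)=T/3$ and $\mathbb E\log E_1>-1$, we get
$$-\mathbb E\log S\le T/3+\log\beta+1.$$

Define the forward average $u(t)=\int_0^\infty h(s)x(t+s)\,ds$, and let $z=h*x-u$. Both $u$ and $u+z$ take values in $\mathcal C$. By periodicity, we can move one factor of $h*h$ to the first argument of $H$:
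$$\int_0^1H(x,h*h*x)\,dt=\int_0^1H(u,u+z)\,dt.$$
Lemma 4.4 now reads
$$g+\int_0^1H(u,u+z)\,dt\le T/3+\log\beta+7.\tag{6}$$

**Step 3: the backward and forward averages are close.** We have $\hat h(\xi)=T^{-1}\int_\beta^{\beta e^T}(\lambda+\mathrm i\xi)^{-1}d\lambda$. The map $x\mapsto z$ is thus the Fourier multiplier with symbol
$$2\mathrm i\operatorname{Im}\hat h(\xi)=-\frac{2\mathrm i}T\Big(\arctan\frac\xi\beta-\arctan\frac{\xi}{\beta e^T}\Big),\qquad\xi\in2\pi\mathbb Z.$$
This symbol vanishes at 0, has modulus at most $\pi/T$, and has total variation at most $4\pi/T$. Parseval's identity and Lemma A.1 give
$$\int_0^1|z|^2dt\le\frac{\pi^2}{T^2}(1-r^2),\qquad\int_0^1|z|^4dt\le\frac C{T^4}.\tag{7}$$

**Step 4: absorbing $z$ into the key.** We claim that, pointwise,
$$H(u,u+z)\ge-\frac a2|z|^2-2\beta|z|^4-1.\tag{8}$$
If $|z|>1$, this follows from $H\ge-2\beta$ on $B\times B$. Otherwise, let $z_\perp$ be the component of $z$ orthogonal to $\hat y$. By (4), $|z-z_\perp|\le1/\beta$. The point $y'=\sqrt{1-|z|^2}\,y-z_\perp$ belongs to $B$, so $\kappa\ge\langle Au,y'-u\rangle$. Hence
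$$H(u,u+z)\ge\langle Au,y'-y+z\rangle\ge-a\big(1-\sqrt{1-|z|^2}\big)-1.$$
The inequality $1-\sqrt{1-s}\le(s+s^2)/2$ on $[0,1]$ proves (8).

Combining (6), (7) and (8), we obtain
$$g\le\frac T3+\frac{\pi^2a(1-r^2)}{2T^2}+\log\beta+C.\tag{9}$$

**Step 5: bounding $a(1-r^2)$.** Applying (4) with $v'=\bar x$ gives $a\le\beta r+1$. We next show that
$$a\le2\kappa+C\beta^{2/3}.\tag{10}$$
By (4), $|y-2z|\le\frac12(1+|y-2z|^2)\le1+2|z|^2+2/\beta$. Since $\kappa+\langle Au,u\rangle\ge|Au|$,
$$H(u,u+2z)\ge|Au|\,(1-|y-2z|)\ge-2\beta|z|^2-2.$$
Now $H(u,u)=2H(u,u+z)-H(u,u+2z)$. Using (6), (7) and $g\ge0$, we find that $\int_0^1H(u,u)\,dt\le C\beta^{1/3}$.

Choose $u_0\in\mathcal C$ with $\eta:=H(u_0,u_0)\le C\beta^{1/3}$, and let $a_0=\langle Au_0,y\rangle$. For $0<\rho<1$, the definition of $\kappa$ gives
$$\kappa\ge\langle A\rho u_0,\,y-\rho u_0\rangle=\rho a_0-\rho^2(a_0-\kappa+\eta).$$
Equivalently, $a_0\le(1+1/\rho)\kappa+\rho\eta/(1-\rho)$. Taking $\rho=1-\beta^{-1/3}/2$ and using (1) and (4) proves (10).

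Finally,
$$\min(\beta r,2\kappa)(1-r^2)\le\sigma.$$
Indeed, $r(1-r^2)\le2/(3\sqrt3)$. Moreover $\beta\le4\kappa$, and the maximum of $\min(4r,2)(1-r^2)$ on $[0,1]$ is $3/2$, attained at $r=1/2$.

Thus $a(1-r^2)\le\sigma+C\beta^{2/3}$. As $\pi^2\sigma=T^3/3$, inequality (9) gives (3). $\square$

### 4.3 Adversarial Heads and Data

The bound is attained up to a polynomial factor, for each of the two terms in the definition of $\sigma$ (see Appendix C.3).

**Proposition 4.5.** *Let $\tau\in\{0,1/\sqrt3\}$, $R=1$, and let $\kappa_0$ be large enough. There is a matrix $A$, in dimension $O(\kappa_0^{4/3})$, with $\kappa=\kappa_0$ and $\beta=4\kappa/\sqrt{1+\tau^2}$, such that*
$$L_n^m\ge\frac{c\|V\|}{\kappa}\exp\Big(\frac\kappa2+\frac14(3\pi^2\sigma)^{1/3}\Big)$$
*for every $V$ and every $n\ge\exp\big(\kappa+\frac12(3\pi^2\sigma)^{1/3}\big)$. Here $\sigma=3\kappa/2$ if $\tau=0$, and $\sigma=2\beta/(3\sqrt3)$ if $\tau=1/\sqrt3$.*

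The matrix is a direct sum of scaled planar rotations whose eigenvalues lie on the circle with diameter $[0,4\kappa]$. Adding such blocks does not change $\kappa$, which controls the unmasked constant. The tokens rotate in these planes at frequencies spread over many scales. The amplitudes are chosen so that a token's attention to earlier tokens, other than the first, decays like the inverse of their distance.

## Conclusion

The causal mask does not change the exponential rate at which a head becomes rough. It can nevertheless multiply the Lipschitz constant by a stretched exponential in $\log n$, whose exponent $1/3$ and leading constant we have identified.

These results concern one head on a ball, and they are asymptotic. At $n=10^6$, the leading factor in Theorem 3.1 is about 8, and the powers of $\log n$ that we have not optimized can be larger. Two questions remain open: the smallest rank at which the extremal price occurs, and the price when both Lipschitz constants are restricted to a sphere.

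## Appendix A. Analytic Toolbox

**Lemma A.1 (Multipliers of bounded variation).** *A Fourier multiplier with scalar symbol $(q_l)_{l\in\mathbb Z}$ has norm at most $C\big(\sup_l|q_l|+\sum_l|q_{l+1}-q_l|\big)$ on $L^4(\mathbb R/\mathbb Z;\mathbb C^d)$, with $C$ independent of $d$.*

This is Stechkin's inequality. The scalar case follows by summation by parts from M. Riesz's theorem on projections onto half-lines of frequencies. The vector case follows from the Marcinkiewicz–Zygmund extension theorem. See Grafakos (2014, Sections 4.1 and 5.5).

**Lemma A.2 (Schur test).** *Let $P$ be a square matrix with nonnegative entries, and let $w_i>0$. If $\sum_jP_{ij}w_j\le c_1w_i$ for all $i$ and $\sum_iP_{ij}w_i\le c_2w_j$ for all $j$, then $\|P\|\le\sqrt{c_1c_2}$.*

We also use Hoeffding's lemma: if $|Z|\le\ell$, then $\mathbb Ee^Z\le e^{\mathbb EZ+\ell^2/2}$.

**The Jacobian.** Let $o_i=\sum_jP_{ij}x_j$ and $\Sigma_i=\sum_jP_{ij}(x_j-o_i)(x_j-o_i)^\top$. Differentiation gives
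$$(D_Xf^b\,\epsilon)_i=V\sum_jP_{ij}\big(\epsilon_j+(x_j-o_i)\langle Ax_i,\epsilon_j\rangle\big)+V\Sigma_iA\epsilon_i.\tag{11}$$
On $B^n$ we have $\|\Sigma_i\|\le\operatorname{tr}\Sigma_i\le1$. Since $B^n$ is compact and convex with nonempty interior, the Lipschitz constant of $f^b$ on $B^n$ equals $\max_{X\in B^n}\|D_Xf^b\|$.

## Appendix B. Proof of Lemma 2.2

The inequalities $L_n\le L_\infty$ and $L_n^m\le L^m_\infty$ are Lemmas 3.2 and 4.2 of Castin et al. (2024). When $\theta$ is a Dirac mass, the masked map is the unmasked map and $d_2=W_2$. Hence $L_\infty\le L^m_\infty$.

Let $\Lambda=\sup_{n,b}\mathrm{Lip}(f^b_{|B^n})$, and let $\bar\mu,\bar\nu$ have position marginal $\theta$. Choose optimal couplings of $\mu^s$ and $\nu^s$ measurably in $s$ (Villani, 2009, Corollary 5.22). This gives i.i.d. triples $(s_i,x_i,y_i)$ with
$$(s_i,x_i)\sim\bar\mu,\qquad(s_i,y_i)\sim\bar\nu,\qquad\mathbb E|x_i-y_i|^2=d_2(\bar\mu,\bar\nu)^2.$$
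Let $\tilde f$ be attention on the first $n$ tokens, where $i$ sees $j$ if and only if $s_j\le s_i$. After sorting by position, this is a prefix mask. By exchangeability,
$$\mathbb E|\tilde f(X)_1-\tilde f(Y)_1|^2=\frac1n\mathbb E\sum_i|\tilde f(X)_i-\tilde f(Y)_i|^2\le\Lambda^2d_2(\bar\mu,\bar\nu)^2.$$

Almost surely $\theta([0,s_1])>0$. By the law of large numbers conditional on the first triple, and by bounded convergence, the left side tends to
$$\mathbb E|\Gamma_{\bar\mu}(s_1,x_1)-\Gamma_{\bar\nu}(s_1,y_1)|^2.$$
This is the cost of a position-preserving coupling of the two output measures. Therefore $L_\infty^m\le\Lambda$.

If $\theta$ is a Dirac mass, only the unmasked map occurs in this argument, and we get $L_\infty\le\sup_nL_n$. $\square$

## Appendix C. Proofs of Section 4

### C.1 Proof of Lemma 4.2

By (11),
$$|(D_Xf^b\epsilon)_i|\le\|V\|\Big((1+2\beta)\sum_jP_{ij}|\epsilon_j|+\beta|\epsilon_i|\Big),$$
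so $\|D_Xf^b\|\le\|V\|((1+2\beta)\|P\|+\beta)$. It remains to bound $\|P\|$.

Fix a column $j$ and $t>0$. Let $y=x_j$ and $I=\{i:P_{ij}\ge t\}$. For $i\in I$,
$$\sum_{l\in I,\ l\le i}e^{\langle Ax_i,x_l-y\rangle}\le1/P_{ij}\le1/t.$$
Thus $|I|\le\mathcal N/t$.

Without the mask, the same sum may be taken over all $l\in I$. If $I$ is nonempty and $v$ is the mean of $(x_i)_{i\in I}$, Jensen's inequality gives
$$\frac1{t|I|}\ge\frac1{|I|^2}\sum_{i,l\in I}e^{\langle Ax_i,x_l-y\rangle}\ge e^{\langle Av,v-y\rangle}\ge e^{-\kappa}.$$
In both cases $|I|\le\mathcal K/t$, with $\mathcal K=\mathcal N$ or $\mathcal K=e^\kappa$ respectively.

If $P_{ij}\neq0$, then $b(i)\ge\max(i,j)$. Hence $P_{ij}\le e^{2\beta}/\max(i,j)$ for all $i,j$. Set $\delta=e^{-4\beta}$ and write $P=P'+P''$, where $P'$ retains the entries with $j\le\delta i$. We have
$$\sum_{j\le\delta i}\frac{e^{2\beta}}{i}j^{-1/2}\le2i^{-1/2},\qquad\sum_{i\ge j/\delta}e^{2\beta}i^{-3/2}\le3j^{-1/2}.$$
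Lemma A.2 gives $\|P'\|\le3$.

Column $j$ of $P''$ has at most $j/\delta$ nonzero entries, each at most $e^{2\beta}/j$. Integrating the size of its level sets, we get
$$\sum_iP''_{ij}\le\int_0^{\delta/j}\frac j\delta\,dt+\int_{\delta/j}^{e^{2\beta}/j}\frac{\mathcal K}t\,dt=1+6\beta\mathcal K.$$
Its row sums are at most 1, so $\|P''\|\le\sqrt{1+6\beta\mathcal K}$. Since $\mathcal K\ge1$, the lemma follows. $\square$

### C.2 End of the Proof of Theorem 4.3

**The skew-symmetric part.** We use the whole sequence, without Step 1. Let $A_-=(A-A^\top)/2$ and $v_\lambda=(\lambda e^{-\lambda s})*x$. The function $v_\lambda$ is periodic and Lipschitz, takes values in $B$, and satisfies $x=v_\lambda+v_\lambda'/\lambda$ almost everywhere. Hence
$$H(x,v_\lambda)=H(v_\lambda,v_\lambda)+\lambda^{-1}\langle Av_\lambda',v_\lambda-y\rangle.$$
The first term is nonnegative. In the second, the contributions of $y$ and of the symmetric part of $A$ are derivatives of periodic functions. As $\langle A_-v_\lambda,v_\lambda\rangle=0$, we obtain
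$$\int_0^1H(x,v_\lambda)\,dt\ge\int_0^1\langle A_-x,v_\lambda\rangle\,dt.$$

Define $h$ and $z$ as in Step 2, now with $T=1+\sqrt{\pi\alpha}$. Average the last inequality against $d\lambda/(T\lambda)$ on $[\beta,\beta e^T]$. Skew-symmetry and the first bound in (7) give
$$\int_0^1H(x,h*x)\,dt\ge\int_0^1\langle A_-x,h*x\rangle\,dt=\frac12\int_0^1\langle A_-x,z\rangle\,dt\ge-\frac{\pi\alpha}{2T}.$$
Lemma 4.4 applies to $\phi=h$, for which $-\mathbb E\log S\le T/2+\log\beta+1$. It follows that $g\le\sqrt{\pi\alpha}+\log\beta+8$.

**The rank.** By a volume argument, the set $AB$ is covered by at most $(1+4\beta)^{\operatorname{rank}A}$ balls of radius $1/2$. If $Ax_i$ and $Ax_j$ lie in the same ball, then
$$\langle Ax_i,x_j-y\rangle\ge\langle Ax_j,x_j-y\rangle-2\ge-\kappa-2.$$
Taking for $i$ the last index in a ball shows that this ball contains at most $Me^{\kappa+2}$ indices. Hence $\mathcal N\le e^{\kappa+2}(1+4\beta)^{\operatorname{rank}A}$. $\square$

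### C.3 Proof of Proposition 4.5

We write $\kappa$ for the prescribed value $\kappa_0$ and check below that it is the parameter of our matrix. Set
$$r^2=\frac{1+\tau^2}4,\qquad\sigma=2\kappa(1-r^2),\qquad T=(3\pi^2\sigma)^{1/3}-4,\qquad J=\lceil T^4\rceil.$$
For both values of $\tau$, this $\sigma$ agrees with Section 2.3 when $\beta=4\kappa/\sqrt{1+\tau^2}$. We may assume $T\ge2$.

**The matrix.** Choose $U_1,\dots,U_J$ independently, with $U_l$ uniform on $[(l-1)T/J,\,lT/J]$. Put
$$\tau_0=\tau,\qquad\tau_l=1+\frac2\pi(T-U_l),\qquad\xi_l=e^{U_l}\qquad(1\le l\le J).$$
Identify $\mathbb R^{2J+2}$ with $\mathbb C^{J+1}$, with inner product $\langle v,v'\rangle=\operatorname{Re}\sum_l\bar v_lv'_l$. Let
$$A=\operatorname{diag}\Big(\frac{4\kappa}{1-\mathrm i\tau_l}\Big)_{0\le l\le J}.$$
Since $\tau_l\ge\tau\ge0$, we have $\|A\|=4\kappa/\sqrt{1+\tau^2}$.

Each diagonal entry $\lambda$ satisfies $\operatorname{Re}\lambda=|\lambda|^2/(4\kappa)$. Thus, for $v,v'\in B$,
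$$\langle Av,v'-v\rangle\le|Av|-\frac{|Av|^2}{4\kappa}\le\kappa.$$
Equality holds for $v=(\frac{1-\mathrm i\tau}2,0,\dots,0)$ and $v'=y:=(1,0,\dots,0)$. So $A$ has the announced parameters for every choice of the $U_l$.

**The tokens.** Define a curve by
$$x(t)_0=\frac{1-\mathrm i\tau}2,\qquad x(t)_l=\sqrt{\frac T{8\kappa J}}\,(1-\mathrm i\tau_l)\,e^{\mathrm i\xi_lt}\qquad(1\le l\le J).$$
We have $1+\tau_l^2\le(1+\tau_l)^2=\frac4{\pi^2}(T-U_l+\pi)^2$ and $\pi+T/J\le4$. Therefore
$$|x(t)|^2\le r^2+\frac1{8\kappa}\cdot\frac4{\pi^2}\int_0^T(T-v+4)^2dv\le r^2+\frac{(T+4)^3}{6\pi^2\kappa}=1.$$
A direct computation gives
$$\langle Ax(t),x(t-s)-y\rangle=-\kappa+\Phi(s),\qquad\Phi(s)=\frac T{2J}\sum_{l=1}^J(\cos\xi_ls-\tau_l\sin\xi_ls).$$

**The scores.** Let $0<s\le1/T$ and $\ell=\min(T,\log(1/s))$. Then
$$\mathbb E\Phi(s)=\frac12\int_0^T\cos(e^vs)\,dv-\frac12\int_0^T\sin(e^vs)\,dv-\frac1\pi\int_0^T(T-v)\sin(e^vs)\,dv.$$
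The first integral equals $\int_s^{se^T}\frac{\cos w}{w}dw\le\ell+C$.

For the other two, we use $\mathrm{Si}(w)=\int_0^w\frac{\sin v}vdv$, which satisfies $0\le\mathrm{Si}(w)\le w$ and $\mathrm{Si}(w)\ge\pi/2-2/w$ for $w>0$. The second integral equals $\mathrm{Si}(se^T)-\mathrm{Si}(s)\ge-1$. The third equals
$$\int_0^T\big(\mathrm{Si}(e^vs)-\mathrm{Si}(s)\big)\,dv\ge\frac\pi2(T-\ell)-2-1,$$
because $e^vs\ge1$ on an interval of length $T-\ell$, and $Ts\le1$. Altogether, $\mathbb E\Phi(s)\le\ell-T/2+C$.

Each of the $J$ independent terms of $\Phi(s)$ has modulus at most $T^2/J$. Since $J\ge T^4$, Hoeffding's lemma gives
$$\mathbb Ee^{\Phi(s)}\le Ce^{-T/2}\min(e^T,1/s).\tag{12}$$
This also holds at $s=0$, where $\Phi=T/2$.

Let $N=\lfloor\kappa^{-2}e^{\kappa+T/2}\rfloor$, which exceeds $e^T$ for large $\kappa$. By (12),
$$\mathbb E\sum_{q=0}^{N-1}e^{\Phi(q/(NT))}\le Ce^{-T/2}\big(e^T+NT(1+T)\big)\le CT^2Ne^{-T/2}.$$
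Fix a choice of the $U_l$ for which the sum satisfies this bound, and set $x_i=x(i/(NT))$ for $1\le i\le N$. As $T^2=O(\kappa^{2/3})$, for large $\kappa$ we have
$$\max_{i\le N}\sum_{j\le i}e^{\langle Ax_i,x_j-y\rangle}\le\frac{CT^2}{\kappa^2}\le\frac1{4\beta}.\tag{13}$$

**The perturbation.** The assumption on $n$ ensures $n\ge N+1$. Apply masked attention to $(y,x_1,\dots,x_N)$, followed by zeros. By (13), the weight $p_i$ that $x_i$ gives to $y$ satisfies $1-p_i\le1/(4\beta)$. Its attention mean $o_i$ thus satisfies $|y-o_i|\le1/(2\beta)$.

Perturb only the first token, by a unit vector $v$ with $|Vv|=\|V\|$. By (11), the derivative of the output at $x_i$ has norm
$$p_i\,\big|V\big(v+(y-o_i)\langle Ax_i,v\rangle\big)\big|\ge\|V\|/4.$$
Hence $L_n^m\ge\|V\|\sqrt N/4$, which is the announced bound. $\square$

## Appendix D. Proofs of Section 3

### D.1 Two-Cluster Inputs

Place $\ell$ tokens at $y$ and $n-\ell$ tokens at $x$, and let $\Delta=\langle Ax,y-x\rangle$. Without the mask, a token at $x$ gives total weight
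$$p=\frac{\ell e^\Delta}{\ell e^\Delta+n-\ell}$$
to the first cluster. Perturbing all tokens of that cluster by the same vector in (11) gives
$$L_n\ge p\sqrt{\frac{n-\ell}\ell}\ \big\|V\big(I+(1-p)(y-x)(Ax)^\top\big)\big\|.\tag{14}$$

**Lemma D.1.** *Let $n\ge2$ and $\Delta=\min(\kappa,\log n)$. Then $L_n\ge c\|V\|e^{\Delta/2}/(1+\Delta)$.*

*Proof.* Multiply a maximizing pair in the definition of $\kappa$ by $\rho\in[0,1]$, where $\rho^2\kappa=\Delta$. The resulting points satisfy $\langle Ax,y-x\rangle=\Delta$. By (1), they also satisfy $|Ax||y-x|\le2\rho^2\beta\le8\Delta$.

Choose $\ell=\lceil n/(1+e^\Delta)\rceil$. Then $p\ge1/2$, $n-\ell\ge n/3$ and $\ell\le2ne^{-\Delta}$. The matrix multiplying $V$ in (14) has inverse
$$I-\frac{(1-p)(y-x)(Ax)^\top}{1+(1-p)\Delta},$$
whose norm is at most $1+8\Delta$. The last factor in (14) is therefore at least $\|V\|/(1+8\Delta)$. $\square$

### D.2 Proof of Proposition 3.5

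Define
$$\omega=\max\{|Ax|\,|Vz|:\ x,z\in B,\ \langle Ax,z\rangle=0\}.$$
For a row of the masked attention matrix, let $\mathrm{Ent}_i=-\sum_{j\le i}P_{ij}\log P_{ij}\le\log n$. Then $\langle Ax_i,x_j-o_i\rangle=\log P_{ij}+\mathrm{Ent}_i$ for $j\le i$, and so
$$\sum_jP_{ij}|\langle Ax_i,x_j-o_i\rangle|\le2\log n.$$
Splitting $x_j-o_i$ into its components parallel and orthogonal to $Ax_i$ gives
$$\sum_jP_{ij}|Ax_i|\,|V(x_j-o_i)|\le2\omega+2\|V\|\log n.$$
In (11), a perturbation of norm 1 has $|\epsilon_j|\le1$ for every $j$. Hence
$$L_n^m\le\sqrt n\,\|V\|(1+2\log n)+2\sqrt n\,\omega+\|V\|\beta.\tag{15}$$
We bound each term by $C(\log n)^2L_n$.

*First term.* Since $\kappa\ge\log n$, Lemma D.1 gives $\sqrt n\|V\|\le C(\log n)L_n$.

*Second term.* Let $x,z$ attain $\omega$. If $|Ax|\le8\log n$, then $\omega\le8\|V\|\log n$, and the previous estimate applies. Otherwise, the points
$$y_\pm=\frac x2+\frac{2\log(n-1)}{|Ax|^2}Ax\pm\frac z4$$
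lie in $B$. Apply (14) to the pairs $(x/2,y_\pm)$ with $\ell=1$. In both cases $p=1/2$. The two matrices in (14) differ by $\frac18Vz(Ax)^\top$, so one of them has norm at least $\omega/16$. Thus $L_n\ge\sqrt{n-1}\,\omega/32$.

*Third term.* Let $v_1,v_2$ be unit top right singular vectors of $V$ and $A^\top$, with $\langle v_1,v_2\rangle\ge0$. Then $v=(v_1+v_2)/2$ satisfies $|Vv|\ge\|V\|/2$ and $|A^\top v|\ge\beta/2$. Place $\lfloor n/2\rfloor$ tokens at $v$ and the others at 0. The diagonal block of the unmasked Jacobian at a zero token is
$$V\big(I/n+q(1-q)vv^\top A\big),\qquad q=\lfloor n/2\rfloor/n\in[1/3,1/2].$$
Therefore $\|V\|\beta\le18(L_n+\|V\|)$, and $\|V\|$ is controlled by the first estimate. $\square$

### D.3 Proofs of Theorems 3.3, 3.2 and 3.1

**Theorem 3.3.** The lower bound follows from Lemma D.1 with $n\ge\max(2,e^\kappa)$, together with Lemma 2.2 and (1). The middle inequality is in Lemma 2.2. The upper bound follows from Lemma 2.2, Lemma 4.2 and Theorem 4.3. For a fixed head, $G=o(R^2)$ and $\kappa=R^2\max_{|x|\le1}(|Ax|-\langle Ax,x\rangle)$, which gives the limits. $\square$

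**Theorem 3.2.** Theorem 3.3 gives $1\le L_\infty^m/L_\infty\le C(1+\beta)^4e^{G/2}$, and
$$\frac G2\le\frac14\Big(3\pi^2\cdot\frac{2\beta}{3\sqrt3}\Big)^{1/3}=\Big(\frac{\pi^2\beta}{32\sqrt3}\Big)^{1/3}.$$

Conversely, apply Proposition 4.5 with $\tau=1/\sqrt3$ and $\kappa_0=\beta/(2\sqrt3)$. Lemmas 2.2 and 4.2 give $L_\infty\le C\|V\|\beta^{3/2}e^{\kappa/2}$. Since $L_\infty^m\ge\sup_nL_n^m$,
$$\frac{L_\infty^m}{L_\infty}\ge c\,\beta^{-5/2}\exp\Big(\Big(\frac{\pi^2\beta}{32\sqrt3}\Big)^{1/3}\Big).\qquad\square$$

**Theorem 3.1.** If $\kappa\ge\log n$, the upper bound follows from Proposition 3.5. If $\kappa<\log n$, then $\beta\le4\log n$ and $\sigma\le\frac32\log n$. Lemma D.1, Lemma 4.2 and Theorem 4.3 give
$$\frac{L_n^m}{L_n}\le C(1+\beta)^4e^{G/2}\le C(\log n)^4\exp\Big(\Big(\frac{9\pi^2}{128}\log n\Big)^{1/3}\Big).$$

Conversely, apply Proposition 4.5 with $\tau=0$, $V=I_d$ and $\kappa_0=\log n-2(\log n)^{1/3}$. The dimension is $O((\log n)^{4/3})$. The condition on $n$ holds because $\frac12(9\pi^2/2)^{1/3}<2$. Moreover $\kappa_0^{1/3}=(\log n)^{1/3}-o(1)$. Dividing by the unmasked bound of Lemma 4.2, we obtain
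$$\frac{L_n^m}{L_n}\ge c(\log n)^{-5/2}\exp\Big(\Big(\frac{9\pi^2}{128}\log n\Big)^{1/3}\Big).\qquad\square$$
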